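\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SB}{S_{\rm B}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\cMI}{\mathcal{C}_{\rm MI}}
\newcommand{\cSLD}{\mathcal{C}_{\rm BSLD}}
\newcommand{\cGM}{\mathcal{C}_{\rm BGM}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Limits of Bayesian Gill-Massar Type Bounds: The Optimal Approximation Ratio Beyond Qubits Is $2-\Theta(1/d)$}
\author{Claude}
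\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the Bayesian Gill-Massar (B-GM) bound, which equals the optimal Bayes risk for qubits, can be improved in dimension $d$. The loss is the mean-square error with a constant weight, and the prior has finite second moments. We consider all lower bounds that, like the B-GM bound, use only the dimension, the weight, the prior, the averaged state and the Bayesian symmetric logarithmic derivative (B-SLD) type Fisher information matrix. For $d\ge3$, the best worst-case ratio of the optimal risk to such a bound lies between $2-1/d$ and $2-c/d$. Here $c>0$ is an absolute constant, which we do not evaluate. The first estimate comes from two explicit models. The second is our main result: for any number of parameters, some measurement has an averaged error matrix at most $2-c/d$ times the B-SLD-type matrix bound. This improves the known factor two by an amount of optimal order. For qubits, the best factor over the B-SLD-type bound is exactly $3/2$. The main proof rests on an isoperimetric type inequality for matrices, obtained by optimal transport in the plane.
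\end{abstract}

\begin{IEEEkeywords}
Bayesian quantum estimation, Gill-Massar bound, Measurement incompatibility, Isoperimetric inequality.
\end{IEEEkeywords}

\section{Introduction}
In Bayesian quantum estimation, the best estimator for a fixed measurement is the posterior mean. The difficulty lies in choosing the measurement, because the optimal observables for different parameters need not commute. The optimal Bayes risk $\cMI$ is therefore usually studied through lower bounds, and one wants to know how much these bounds lose.

Personick solved the one-parameter problem \cite{personick}. Its multiparameter extension is the \textit{Bayesian symmetric logarithmic derivative} (B-SLD) \textit{type bound} $\cSLD$ \cite{rd,dgg}. Later bounds include the Bayesian Nagaoka-Hayashi (B-NH) bound \cite{bnh} and bounds from monotone metrics \cite{zys}. In the other direction, Albarelli, Branford and Rubio proved $\cMI\le2\,\cSLD$ with the pretty good measurement \cite{abr}. Their result sharpens a comparison due to Mishra, Lami and Wilde \cite{mlw}, and it was extended to other losses in Ref.~\cite{acr}. To our knowledge, no better general factor has been proved in any fixed dimension $d\ge3$.

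Zhao, Yamagata and Suzuki \cite{bgm} carried the argument of Gill and Massar \cite{gm} over to the Bayesian setting. Their \textit{Bayesian Gill-Massar} (B-GM) \textit{bound} uses the same information matrix as the B-SLD-type bound, together with the dimension $d$. For $d=2$ this extra input removes the factor two entirely, since the B-GM bound is attainable. For larger $d$, they observed that it can fall below $\cSLD$ and even below zero. This raises the question of how well the \textit{best} formula in the same data can approximate $\cMI$.

In this work, we show that for $d\ge3$ the optimal approximation ratio lies between $2-1/d$ and $2-c/d$, with an absolute constant $c>0$ (Theorem~\ref{thm:ratio}). The ratio thus jumps from $1$ for qubits to at least $5/3$ for qutrits. The main step is the inequality
\begin{equation}\label{eq:intro}
\cMI\le\Bigl(2-\frac cd\Bigr)\cSLD .
\end{equation}
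It holds for every $d$-dimensional model with any number of parameters, every prior with finite second moments and every constant weight (Theorem~\ref{thm:main}).

The proof of \eqref{eq:intro} is modeled on the Michael-Simon inequality \cite{ms}, which bounds the area of a closed surface by a constant times the square of its total absolute mean curvature. We borrow two ideas from that subject: testing against an optimal transport map \cite{serre,be}, and projecting to a plane \cite{dpp}. The geometric statement that we need is proved below.

Section~II fixes the notation and defines the class of bounds. Section~III proves \eqref{eq:intro} and finds the exact factor for qubits. Section~IV gives the matching examples, and Sec.~V lists what remains open.

\section{Preliminaries}
\subsection{Problem Settings}
A model is a measurable family of density matrices $S_\theta$ on $\C^d$, with $\theta\in\R^n$. The prior $\pi$ is a probability measure with finite second moments, and an overline denotes the average over $\pi$. A quantum decision $\hat\Pi$ consists of a positive-operator-valued measure (POVM) $\{\Pi_y\}$ with finitely many outcomes and estimates $p_y\in\R^n$. Its averaged mean-square error matrix is
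\[
\mathsf V[\hat\Pi]:=\sum_y\overline{\Tr\{S_\theta\Pi_y\}\,(p_y-\theta)(p_y-\theta)^\top}.
\]
For a constant weight $\sfW>0$, put $\cMI:=\inf_{\hat\Pi}\Tr\{\sfW\mathsf V[\hat\Pi]\}$.

\subsection{Bayesian SLD Type and Gill-Massar Bounds}
Define
\[
\SB:=\overline{S_\theta},\qquad D_j:=\overline{\theta_jS_\theta},\qquad \sfM:=\overline{\theta\theta^\top}.
\]
Each $D_j$ is supported on the support of $\SB$, and we restrict to that subspace. Let $L_j$ solve $D_j=\frac12(\SB L_j+L_j\SB)$. The B-SLD-type Fisher information matrix is $\sfK_{jk}:=\Tr\{D_jL_k\}$. Every decision satisfies $\mathsf V[\hat\Pi]\ge\sfM-\sfK\geq0$ \cite{personick,rd}, so
\[
\cMI\ge\cSLD:=\Tr\{\sfW(\sfM-\sfK)\}.
\]
\begin{theorem}[B-GM bound \cite{bgm}]\label{thm:bgm}
Put $\sfK_0:=\sfK-\bar\theta\bar\theta^\top$. Then
\[
\cMI\ge\cGM:=\Tr\{\sfW(\sfM-\bar\theta\bar\theta^\top)\}-(d-1)\bigl\|\sqrt{\sfK_0}\,\sfW\sqrt{\sfK_0}\bigr\|_\infty ,
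\]
with equality when $d=2$.
\end{theorem}

\subsection{Gill-Massar Type Bounds}
A \textit{GM-type bound} in dimension $d$ is any function $\mathcal C$ of $(\pi,\SB,\sfK,\sfW)$ such that $\mathcal C\le\cMI$ for all models on $\C^d$. It need not be computable. Examples are $\cGM$, $\cSLD$ and their maximum. We study two constants:
\begin{itemize}
\item $\gamma_d$ is the infimum of those $\gamma$ for which some GM-type bound always satisfies $\cMI\le\gamma\,\mathcal C$;
\item $\kappa_d$ is the least $\kappa$ for which $\cMI\le\kappa\,\cSLD$ always holds.
\end{itemize}
Here ``always'' means for all $n$, priors, weights and models on $\C^d$. Theorem~\ref{thm:bgm} gives $\gamma_2=1$, and Ref.~\cite{abr} gives $\gamma_d\le\kappa_d\le2$.

\section{New Bayesian Bound}
Our plan is to write $2\cSLD-\cMI$ as an integral of nonnegative defects, and then to show that these defects cannot all be small.

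We write $\|\cdot\|_p$ for Schatten norms. For a tuple of matrices $B=(B_1,\dots,B_n)$, the entries $B_{xy}$ lie in $\C^n$, adjoints and commutators act componentwise, $\langle B,B'\rangle:=\sum_l\Tr\{B_l^\dagger B'_l\}$, and $\|B\|_2^2:=\langle B,B\rangle$. Given points $\theta_x\in\R^n$ indexed by a finite set $\cI$, not necessarily distinct, let $X$ be the tuple of diagonal matrices on $\C^\cI$ with $X_{xx}=\theta_x$. We put $|X-p|^2:=\sum_l(X_l-p_l)^2$.

\subsection{Dual Form of the Bayes Risk}
The next lemma is a form of the standard duality for optimal measurements \cite{holevo73}.

\begin{lemma}\label{lem:dual}
Let $\sfW=I$. There are finitely many points $\theta_x$, an identification of the support of $\SB$ with a subspace $\cK\subset\C^\cI$, and a Hermitian matrix $Y$ such that
\begin{gather}
D_l=\sqrt{\SB}X_l\sqrt{\SB},\qquad \Tr\sfM=\Tr\{\SB|X|^2\},\qquad \cMI=\Tr\{\SB Y\},\label{eq:dual1}\\
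\bra\xi\bigl(|X-p|^2-Y\bigr)\ket\xi\ge0\qquad(\xi\in\cK,\ p\in\R^n).\label{eq:dual2}
\end{gather}
\end{lemma}
\begin{proof}
The risk of a decision depends only on $\SB$, $D_l$ and $\Tr\sfM$. The mean of an integrable random vector lies in the convex hull of its values, so a finitely supported prior reproduces these quantities. Spectral decomposition then gives vectors $\varphi_x$ and points $\theta_x$ with
\[
\SB=\sum_x\varphi_x\varphi_x^\dagger,\qquad D_l=\sum_x\theta_{x,l}\varphi_x\varphi_x^\dagger,\qquad \Tr\sfM=\sum_x|\theta_x|^2\|\varphi_x\|^2 .
\]
Let $V$ have columns $\varphi_x$. Its polar decomposition identifies the support of $\SB$ with $\cK:=\operatorname{ran}V^\dagger$, and $V$ with $\sqrt{\SB}$. This proves the first two identities.

For $\Gamma\ge0$ on $\cK$, let $f(\Gamma)$ be the infimum of $\sum_y\Tr\{\Gamma_y|X-p_y|^2\}$ over all finite decompositions $\Gamma=\sum_y\Gamma_y$, $\Gamma_y\ge0$, and all $p_y$. Taking $\Gamma_y=\sqrt{\SB}\Pi_y\sqrt{\SB}$ shows that $f(\SB)=\cMI$. The function $f$ is finite, convex and positively homogeneous, and $\SB$ is interior to its domain. A subgradient $Y$ at $\SB$ therefore satisfies $\Tr\{\SB Y\}=f(\SB)$ and $\Tr\{\Gamma Y\}\le f(\Gamma)\le\Tr\{\Gamma|X-p|^2\}$.
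\end{proof}

\subsection{Isoperimetric Type Inequality}
For Hermitian matrices $T$ and $Y$ on $\C^\cI$, define
\begin{align*}
Z(p)&:=T\bigl(|X-p|^2-Y\bigr)T,\\
\cE(T)&:=\|[X,T]\|_2^2=\sum_{x,z}|\theta_x-\theta_z|^2|T_{xz}|^2,\\
q(T)&:=\sum_xZ(\theta_x)_{xx}=\cE(T)-\Tr\{T^2Y\},\\
Q&=Q(T):=\tfrac12[T,[T,X]].
\end{align*}
The components of $Q$ are Hermitian, $\|Q\|_2^2\le\|T\|_\infty^2\cE(T)$, and
\begin{equation}\label{eq:Q}
Q_{xy}=\sum_z\Bigl(\frac{\theta_x+\theta_y}2-\theta_z\Bigr)T_{xz}T_{zy}.
\end{equation}

\begin{lemma}[Isoperimetric type inequality]\label{lem:key}
For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that whenever $Z(p)\ge0$ for all $p\in\R^n$,
\begin{equation}\label{eq:key}
\|Q(T)\|_2^2\le\epsilon\,\|T\|_\infty^2\,\cE(T)+C_\epsilon\|T\|_2^2\,q(T).
\end{equation}
\end{lemma}

The idea is as follows. Regard $|T_{xz}|^2$ as the weight of an edge from $\theta_z$ to $\theta_x$. If the last term of \eqref{eq:key} is small, this network is almost in force balance. Optimal transport then shows that, wherever the network is dense, the edges of a given scale at a vertex lie close to one line. Along a line, $Z\ge0$ forces $Q$ to be small. Where the network is sparse, $Q$ is small because it is quadratic in $T$.

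We begin with the transport step. Let $|a\wedge b|$ be the area of the parallelogram spanned by $a$ and $b$.

\begin{lemma}\label{lem:ot}
Consider finitely many points $\theta_x$ and finitely many closed balls of radii $r_i>0$ in $\R^n$. There are vectors $v_x$ with $|v_x|\le C(\sum_ir_i^2)^{1/2}$, where $C$ is absolute, such that $\ell_{xz}:=(v_x-v_z)\cdot(\theta_x-\theta_z)$ is always nonnegative and
\begin{equation}\label{eq:ot}
|(\theta_x-\theta_z)\wedge(\theta_y-\theta_z)|\le\ell_{xz}+\ell_{yz}
\end{equation}
whenever $\theta_x,\theta_y,\theta_z$ lie in one of the balls.
\end{lemma}
\begin{proof}
If there are no balls, take $v_x=0$. Otherwise, first let $n=2$. Let $\Omega$ be the union of the discs, and let $D$ be the closed disc about $0$ with the same area. By Brenier's theorem \cite{brenier}, the gradient of some convex function $f$ pushes Lebesgue measure on $\Omega$ forward to Lebesgue measure on $D$. Replace $f$ by the supremum of its tangent planes with slopes in $D$. Then $f$ is finite on $\R^2$ and all its subgradients lie in $D$. Choose a subgradient $v_x$ at each $\theta_x$. Convexity gives $\ell_{xz}\ge0$.

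Take three non-collinear points in one disc. Put $a=\theta_x-\theta_z$, $b=\theta_y-\theta_z$ and $\ell=\ell_{xz}+\ell_{yz}$. The convex function $\tilde f(w):=f(w)-f(\theta_z)-v_z\cdot(w-\theta_z)$ is nonnegative and is at most $\ell$ at the three vertices. Hence $0\le\tilde f\le\ell$ on the triangle.

Let $w=\theta_z+sa+tb$ with $s,t\in[\frac16,\frac13]$. The points $w\pm a/6$ and $w\pm b/6$ lie in the triangle, so $|a\cdot\nabla\tilde f(w)|$ and $|b\cdot\nabla\tilde f(w)|$ are at most $6\ell$ wherever the gradient exists. Thus $\nabla f$ maps a subset of $\Omega$ of area $|a\wedge b|/36$ into a parallelogram of area $144\ell^2/|a\wedge b|$. It follows that $|a\wedge b|\le72\ell$.

For general $n$, let $G$ be a $2\times n$ matrix of independent uniform signs. Apply the planar construction to the points $G\theta_x$ and to discs of radii $50r_i$ about the images of the centers. Call the resulting vectors $v_x^G$.

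Fix three points in one ball. We have $\mathbb E\det(Ga,Gb)^2=2|a\wedge b|^2$ and $\mathbb E\det(Ga,Gb)^4\le144|a\wedge b|^4$. For the latter, shear so that $a\perp b$, and use $\mathbb E(g\cdot a)^4\le3|a|^4$ for a row $g$. By the Paley-Zygmund inequality, $|\det(Ga,Gb)|\ge|a\wedge b|$ with probability at least $1/144$. By Chebyshev's inequality, the three images lie in the corresponding disc except with probability $6/2500<1/288$. Hence $v_x:=72\cdot288\,\mathbb E[G^\top v^G_x]$ satisfies \eqref{eq:ot} and $\ell_{xz}\ge0$. The bound on $|v_x|$ follows from $\mathbb E|Ge|\le\sqrt2$ for unit vectors $e$.
\end{proof}

Suppose now that Lemma~\ref{lem:key} fails for some $\epsilon_0$. For each $\nu=1,2,\dots$, choose a counterexample with $C_{\epsilon_0}=\nu$. The inequality is homogeneous under $T\mapsto tT$ and under $(X,Y)\mapsto(tX,t^2Y)$. We may therefore assume
\begin{equation}\label{eq:normal}
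\|T\|_\infty=\cE(T)=1,\qquad\epsilon_0\le\|Q\|_2^2\le1,\qquad\|T\|_2^2\,q(T)\le\zeta:=1/\nu .
\end{equation}
We work with this sequence for the rest of the subsection. The symbols $O(1)$ and $o(1)$ refer to $\nu\to\infty$. Implied constants may depend on fixed test functions, but never on $n$ or $\cI$.

Put $m_x:=(T^2)_{xx}$, $q_x:=Z(\theta_x)_{xx}$ and $e_{xy}:=\sqrt{q_xm_y}+\sqrt{q_ym_x}$. Then $\sum_{x,y}e_{xy}^2\le4\zeta$. Comparing the quadratic and linear terms in $p$ shows that
\begin{equation}\label{eq:Z}
Z(p)_{xy}=(p-\theta_x)\cdot(p-\theta_y)\,(T^2)_{xy}+(2p-\theta_x-\theta_y)\cdot Q_{xy}+N_{xy}
\end{equation}
for a Hermitian matrix $N$ independent of $p$.

\begin{lemma}\label{lem:entry}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\sum_x|Q_{xx}|\le\sqrt\zeta$.
\item[(b)] $|N_{xy}|\le\frac12|\theta_x-\theta_y|\,e_{xy}+\sqrt{q_xq_y}$.
\item[(c)] If $B_{xy}\in\C(\theta_x-\theta_y)$ for all $x,y$, then $|\langle Q,B\rangle|\le3\sqrt\zeta\,\|B\|_2$.
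\end{enumerate}
\end{lemma}
\begin{proof}
Since $Z(\theta_x+h)_{xx}=|h|^2m_x+2h\cdot Q_{xx}+q_x\ge0$ for all $h$, we have $|Q_{xx}|\le\sqrt{m_xq_x}$. This gives (a). Together with $Z(p)\ge0$, it also gives
\begin{equation}\label{eq:Zoff}
|Z(p)_{xy}|\le\bigl(|p-\theta_x|\sqrt{m_x}+\sqrt{q_x}\bigr)\bigl(|p-\theta_y|\sqrt{m_y}+\sqrt{q_y}\bigr).
\end{equation}
Part (b) follows because $2N_{xy}=Z(\theta_x)_{xy}+Z(\theta_y)_{xy}$.

For (c), let $\theta_x-\theta_y=rv$ with $r>0$ and $|v|=1$. We may assume $m_xm_y>0$, since otherwise $Q_{xy}=0$. Define $s>0$ by $s^2=r^2/4+\sqrt{q_xq_y/(m_xm_y)}$, and put $p_\pm=(\theta_x+\theta_y)/2\pm sv$. By \eqref{eq:Z} and \eqref{eq:Zoff},
\[
4s|v\cdot Q_{xy}|=|Z(p_+)_{xy}-Z(p_-)_{xy}|\le4se_{xy}+4\sqrt{q_xq_y}.
\]
Moreover $\sqrt{q_xq_y}/s\le(q_xq_ym_xm_y)^{1/4}\le e_{xy}/2$. Hence $|v\cdot Q_{xy}|\le\frac32e_{xy}$, and the Cauchy-Schwarz inequality gives (c).
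\end{proof}

Next we separate the scales. A \textit{site} is a pair $(z,k)\in\cI\times\mathbb Z$. A \textit{field} $F$ assigns to each site a function $F_{z,k}(a)$ of $a\in\R^n$, with values in $\R$ or $\R^n$. In a sum over $x$ at the site $(z,k)$, the letter $a$ always means $2^{-k}(\theta_x-\theta_z)$. Let $A_k(F)$ be the matrix with entries $F_{z,k}(a)T_{xz}$. In the vector case its rows are indexed by $(x,l)$, with $1\le l\le n$. Define the seminorms
\[
[F]_\infty:=\sup_k\|A_k(F)\|_\infty,\qquad
[F]_2^2:=\sum_k4^k\|A_k(F)\|_2^2,\qquad
[F]_4:=\bigl\|\bigl(2^{k/2}A_k(F)\bigr)_{k\in\mathbb Z}\bigr\|_4,
\]
where the last matrix is a block row. Expanding the fourth power gives
\begin{equation}\label{eq:four}
[F]_4^4\le2\sum_{m\ge0}t_m(F),\qquad
t_m(F):=\sum_k2^{2k-m}\Tr\{A_{k-m}A_{k-m}^\dagger A_kA_k^\dagger\}\le2^{-m}[F]_\infty^2[F]_2^2 .
\end{equation}
For a vector field $F$ and a scalar field $H$, put
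\[
B(F,H):=\sum_k2^kA_k(F)A_k(H)^\dagger,\qquad\Lambda(F,H):=\operatorname{Re}\langle Q,B(F,H)\rangle,
\]
where $B(F,H)$ is read as a tuple. H\"older's inequality gives
\begin{equation}\label{eq:holder}
|\Lambda(F,H)|\le\|B(F,H)\|_2\le[F]_4[H]_4 .
\end{equation}

Let $\omega(a):=\min\{|a|^3,1\}$. We call $F$ \textit{regular} if $[F]_\infty=O(1)$ and, uniformly over sites, $F_{z,k}$ is $O(1)$-Lipschitz and $|F_{z,k}|^2\le O(1)\,\omega$. Since $\sum_k4^k\omega(2^{-k}v)\le4|v|^2$ and $\cE(T)=1$, a regular field has $[F]_2=O(1)$. By \eqref{eq:four} it also has $[F]_4=O(1)$. Setting a field to zero at some sites preserves regularity.

Three facts bound $[F]_\infty$ independently of $n$.
\begin{enumerate}
\item[(M1)] Multiplying a field by $e^{-t|a|^2}$, or by $e^{-|a-w_{z,k}|}$ with arbitrary vectors $w_{z,k}$, does not increase $[\,\cdot\,]_\infty$. Indeed, the Gaussian and exponential kernels on $\R^n$ are positive definite with unit diagonal. Each entry is thus multiplied by the inner product of two unit vectors, one depending on the row and one on the column. The new matrix is a compression of $A_k\otimes I$.
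\item[(M2)] $[ae^{-t|a|^2}]_\infty\le(2t)^{-1/2}$. For a standard Gaussian vector $g$, we have $i\sqrt{2t}\,ae^{-t|a|^2}=\mathbb E[g\,e^{i\sqrt{2t}g\cdot a}]$. The matrix $T_g:=A_k(e^{i\sqrt{2t}g\cdot a})$ is unitarily equivalent to $T$. Bessel's inequality gives $\sum_l\|\mathbb E[g_lT_g\xi]\|^2\le\mathbb E\|T_g\xi\|^2\le\|\xi\|^2$.
\item[(M3)] $[uH]_\infty\le[H]_\infty$ for a scalar field $H$ and unit vectors $u=u_{z,k}$. The $l$th block of $A_k(uH)$ is $A_k(H)U_l$, with diagonal matrices satisfying $\sum_lU_l^2=I$.
\end{enumerate}
In particular, the fields
\[
\Delta(a):=e^{-|a|^2}-e^{-4|a|^2},\qquad G_m(a):=a\,\Delta(2^ma)\quad(m\ge0)
\]
are regular for each fixed $m$. Note that $\Delta\ge0$, and that $\sum_k\Delta(2^{-k}v)=1$ for $v\ne0$.

\begin{lemma}\label{lem:lines}
The sites can be divided into strong and weak ones, with indicators $1_{\rm s}$ and $1_{\rm w}$, and a unit vector $u=u_{z,k}$ can be chosen at each strong site, so that
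\begin{enumerate}
\item[(a)] $[\Delta1_{\rm w}]_4=o(1)$;
\item[(b)] $\displaystyle\sum_{(z,k)\ {\rm strong}}4^k\sum_x\min\{\omega(a),|a^\perp|\}\,|T_{xz}|^2=o(1)$, where $a^\perp:=a-(u\cdot a)u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $R:=\zeta^{-1/8}$ and $A_k:=A_k(\Delta)$. Let $h_{z,k}$ be the squared norm of column $z$ of $A_k$. Call $(z,k)$ strong if
\[
\sum_{z':\,|\theta_{z'}-\theta_z|\le R2^k}h_{z',k}\ge\frac1R .
\]
There are finitely many strong sites, since $\sum_{z,k}h_{z,k}\le\|T\|_2^2$.

(a) We have $\|A_k(\Delta1_{\rm w})\|_4^4=\sum|(A_k^\dagger A_k)_{zz'}|^2$, summed over pairs of weak sites. For pairs at distance at most $R2^k$, bound the term by $h_{z,k}h_{z',k}$. For the other pairs, use the commutator with $X$. This gives
\[
\|A_k(\Delta1_{\rm w})\|_4^4\le R^{-1}\|A_k\|_2^2+(R2^k)^{-2}\|[X,A_k^\dagger A_k]\|_2^2 .
\]
Since $\|A_k\|_\infty\le2$ and $\sum_k\|[X,A_k]\|_2^2\le\cE(T)=1$, we obtain $\sum_k4^k\|A_k(\Delta1_{\rm w})\|_4^4=O(1/R)$. By the Cauchy-Schwarz inequality, the same quantity bounds every $t_m(\Delta1_{\rm w})$. Now \eqref{eq:four} gives $[\Delta1_{\rm w}]_4^4=O(\sum_m\min\{R^{-1},2^{-m}\})=o(1)$.

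(b) For each $k$, select a maximal family of strong sites whose points $\theta_z$ are more than $2R2^k$ apart. It has at most $R\|A_k\|_2^2$ members. Take the balls of radius $3R2^k$ about these points, for all $k$. Their radii satisfy $\sum_ir_i^2\le9R^3[\Delta]_2^2$. For each strong site, one of the balls contains all $\theta_x$ with $|a|\le R$. Apply Lemma~\ref{lem:ot}. By \eqref{eq:Q} and Lemma~\ref{lem:entry}(a),
\begin{equation}\label{eq:force}
\sum_{x,z}\ell_{xz}|T_{xz}|^2=2\sum_xv_x\cdot Q_{xx}=O(R^{3/2}\zeta^{1/2}).
\end{equation}
At a strong site, consider the indices $x$ in the annulus $1/R\le|a|\le R$. Choose one of them, $y$, that minimizes $\ell_{yz}$, and let $u$ be the direction of $\theta_y-\theta_z$. If the annulus is empty, choose any $u$. By \eqref{eq:ot}, every $x$ in the annulus satisfies $4^k|a^\perp|\le2R\ell_{xz}$.

A pair $(x,z)$ lies in the annulus for at most $2\log_2R+1$ values of $k$. By \eqref{eq:force}, the annuli contribute $O(R^{5/2}\zeta^{1/2}\log R)=o(1)$ to the sum in (b). Over the remaining $k$, the sum of $4^k\omega(a)$ is $O(|\theta_x-\theta_z|^2/R)$. These terms contribute $O(1/R)$.
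\end{proof}

We call a field \textit{transverse} if it vanishes at weak sites, and vanishes on the line $\R u$ at each strong site. Suppose a transverse field is $O(1)$-Lipschitz and $|F|^2\le O(1)\,\omega$. Then $|F|^2\le O(1)\min\{\omega,|a^\perp|\}$, so $[F]_2=o(1)$. With \eqref{eq:four}, we get
\begin{equation}\label{eq:trans}
[F]_4=o(1)\quad\text{for every regular transverse field }F.
\end{equation}

We can now pass to functions of one variable $\alpha$. Let $\cP$ be the space of real Schwartz functions with $\phi(0)=\phi'(0)=0$, and put
\[
\|\phi\|_*:=\sup_\alpha(1+\alpha^2)^2\bigl(|\phi|+|\phi'|+|\phi''|\bigr).
\]
For $\phi\in\cP$, let $\psi:=(1+\alpha^2)\phi$. Define a field $\phi^\sharp$ to be zero at weak sites and, at strong sites,
\[
\phi^\sharp(a):=\frac1{2(1+|a|^2)}\int_\R e^{-|a-su|}\,(\psi-\psi'')(s)\,ds .
\]

\begin{lemma}\label{lem:ext}
At strong sites, $\phi^\sharp(\alpha u)=\phi(\alpha)$. The fields $\phi^\sharp$, $u\phi^\sharp$ and $a\phi^\sharp$ are regular, and their seminorms $[\,\cdot\,]_4$ are at most $C\|\phi\|_*$. Furthermore,
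\begin{equation}\label{eq:decay}
|\phi^\sharp(a)|\le C\|\phi\|_*\min\{|a|^{3/2},|a|^{-2}\}.
\end{equation}
Here $C$ is absolute.
\end{lemma}
\begin{proof}
The first claim holds because $\frac12e^{-|s|}$ is the Green function of $1-d^2/ds^2$. We have $|\psi-\psi''|\le C\|\phi\|_*/(1+s^2)$. Write $(1+|a|^2)^{-1}=\int_0^\infty e^{-t}e^{-t|a|^2}dt$. Then (M1)--(M3) bound $[\,\cdot\,]_\infty$ by $C\|\phi\|_*$ for all three fields. Each field is a product of bounded Lipschitz functions, which gives the Lipschitz bounds.

With $\alpha=u\cdot a$,
\[
0\le|a-su|-|\alpha-s|\le\min\Bigl\{|a^\perp|,\frac{|a^\perp|^2}{|\alpha-s|}\Bigr\}\le\frac{|a^\perp|^{3/2}}{|\alpha-s|^{1/2}} .
\]
Hence $(1+|a|^2)\phi^\sharp(a)$ differs from $\psi(\alpha)$ by at most $C\|\phi\|_*|a^\perp|^{3/2}$. It is also bounded by $C\|\phi\|_*$, and $|\psi(\alpha)|\le C\|\phi\|_*\alpha^2$. This proves \eqref{eq:decay}. Regularity follows, and \eqref{eq:four} gives the bounds on $[\,\cdot\,]_4$.
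\end{proof}

Fix a free ultrafilter on the indices $\nu$, and let $\lim$ denote the limit along it. Define
\[
\beta(\phi,\chi):=\lim\Lambda(u\phi^\sharp,\chi^\sharp)\qquad(\phi,\chi\in\cP).
\]
By \eqref{eq:holder} and Lemma~\ref{lem:ext}, this bilinear form is continuous in $\|\cdot\|_*$. It is symmetric, because exchanging $\phi$ and $\chi$ replaces $B(u\phi^\sharp,\chi^\sharp)$ by its adjoint.

\begin{lemma}\label{lem:beta}
The form $\beta$ vanishes identically.
\end{lemma}
\begin{proof}
First, $a\phi^\sharp-u(\alpha\phi)^\sharp$ is regular and transverse. So \eqref{eq:holder} and \eqref{eq:trans} give
\begin{equation}\label{eq:swap}
\beta(\alpha\phi,\chi)=\lim\Lambda(a\phi^\sharp,\chi^\sharp).
\end{equation}
The tuple $B(a\phi^\sharp,\chi^\sharp)-B(a\chi^\sharp,\phi^\sharp)^\dagger$ has norm $O(1)$, and its $(x,y)$ entry is a multiple of $\theta_x-\theta_y$. By Lemma~\ref{lem:entry}(c), $\beta(\alpha\phi,\chi)=\beta(\phi,\alpha\chi)$. Polynomials are dense in $C^2$ of a compact interval. Therefore
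\begin{equation}\label{eq:move}
\beta(g\phi,\chi)=\beta(\phi,g\chi)
\end{equation}
for all smooth real $g$ and all compactly supported $\phi,\chi\in\cP$.

Second, we use positivity. Fix $\rho\in\R$ and $\phi\in\cP$. At each strong site, evaluate $Z(\theta_z+2^k\rho u)\ge0$ on column $z$ of $A_k(\phi^\sharp)$. Sum over the sites, and use \eqref{eq:Z} and $\|T\|_\infty=1$. This gives
\begin{equation}\label{eq:pos}
2\Lambda\bigl((a-\rho u)\phi^\sharp,\phi^\sharp\bigr)\le[(a-\rho u)\phi^\sharp]_2^2+\Tr\{N\Gamma\},
\qquad\Gamma:=\sum_kA_k(\phi^\sharp)A_k(\phi^\sharp)^\dagger .
\end{equation}
By \eqref{eq:decay}, $\Tr\Gamma=O(1)\|T\|_2^2$. Also $[X,\Gamma]=B(a\phi^\sharp,\phi^\sharp)-B(a\phi^\sharp,\phi^\sharp)^\dagger$ has norm $O(1)$. Lemma~\ref{lem:entry}(b) and \eqref{eq:normal} now give
\[
|\Tr\{N\Gamma\}|\le\sqrt\zeta\,\|[X,\Gamma]\|_2+q(T)\Tr\Gamma=o(1).
\]
For functions $f$ on $\R$ with $|f|\le\text{const}\cdot\omega$, define the finite positive linear functional
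\[
\mu(f):=\lim\sum_{(z,k)\ {\rm strong}}4^k\sum_xf(u\cdot a)|T_{xz}|^2 .
\]
The field $(a-\rho u)\phi^\sharp-u\,(u\cdot a-\rho)\phi(u\cdot a)1_{\rm s}$ is transverse and $O(1)$-Lipschitz, and its square is at most $O(1)\,\omega$. Its seminorm $[\,\cdot\,]_2$ is thus $o(1)$. By \eqref{eq:swap}, the limit of \eqref{eq:pos} is
\begin{equation}\label{eq:pos1}
2\beta\bigl((\alpha-\rho)\phi,\phi\bigr)\le\mu\bigl((\alpha-\rho)^2\phi^2\bigr).
\end{equation}

Finally, let $\phi\in\cP$ have compact support, and let $\eta>0$. Choose finitely many smooth functions $g_i$, supported in intervals $I_i$ of length $\eta$, with $\sum_ig_i^2=1$ on the support of $\phi$. Let $\rho_i$ lie at distance $\eta$ from $I_i$, either all to the left or all to the right. Apply \eqref{eq:pos1} to $\rho_i$ and $g_i\phi/\sqrt{|\alpha-\rho_i|}$. By \eqref{eq:move}, the two choices of side give
\[
\pm2\beta(\phi,\phi)=\pm2\sum_i\beta(g_i\phi,g_i\phi)\le\sum_i\mu\bigl(|\alpha-\rho_i|g_i^2\phi^2\bigr)\le2\eta\,\mu(\phi^2).
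\]
Hence $\beta(\phi,\phi)=0$. Compactly supported functions are dense in $\cP$ for $\|\cdot\|_*$, so continuity and polarization finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put
\[
Q':=B(G_0,\Delta)+\sum_{m\ge1}\bigl(B(G_m,\Delta)+B(G_m,\Delta)^\dagger\bigr).
\]
Since $A_k(G_m)=2^{-m}A_{k-m}(G_0)$, we have $[G_m]_4=2^{-m/2}[G_0]_4$. The terms of the series therefore have norm $O(2^{-m/2})$, uniformly in $\nu$.

Fix $x,y,z$. If $\theta_x$ and $\theta_y$ differ from $\theta_z$, the coefficient of $T_{xz}T_{zy}$ in $Q'_{xy}$ is
\[
\sum_{j,k}\Delta\bigl(2^{-j}(\theta_x-\theta_z)\bigr)\,\Delta\bigl(2^{-k}(\theta_y-\theta_z)\bigr)\times
\begin{cases}\theta_x-\theta_z,&j\le k,\\ \theta_y-\theta_z,&j>k.\end{cases}
\]
This is a convex combination of $\theta_x-\theta_z$ and $\theta_y-\theta_z$. If $\theta_x$ or $\theta_y$ equals $\theta_z$, the coefficient is zero. In both cases it differs from the coefficient in \eqref{eq:Q} by a multiple of $\theta_x-\theta_y$. Lemma~\ref{lem:entry}(c), applied to $Q-Q'$, gives
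\[
\|Q\|_2^2=\Lambda(G_0,\Delta)+2\sum_{m\ge1}\Lambda(G_m,\Delta)+o(1).
\]
Fix $m$. By \eqref{eq:holder} and Lemma~\ref{lem:lines}(a), $\Lambda(G_m,\Delta)=\Lambda(G_m1_{\rm s},\Delta1_{\rm s})+o(1)$. The functions $\chi(\alpha):=e^{-\alpha^2}-e^{-4\alpha^2}$ and $\phi_m(\alpha):=\alpha\chi(2^m\alpha)$ belong to $\cP$. The fields $G_m1_{\rm s}-u\phi_m^\sharp$ and $\Delta1_{\rm s}-\chi^\sharp$ are regular and transverse. Hence
\[
\lim\Lambda(G_m,\Delta)=\beta(\phi_m,\chi)=0 .
\]
The tail of the series is uniformly small, so $\lim\|Q\|_2^2=0$. This contradicts \eqref{eq:normal}.
\end{proof}

\subsection{Reverse Bound}
Let $d_*$ be the largest number of eigenvalues of $\SB$, counted with multiplicity, in an interval $[t,2t)$ with $t>0$. Clearly $d_*\le d$.

\begin{theorem}[Reverse bound]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every model on $\C^d$ with any number of parameters, and every prior with finite second moments, some quantum decision satisfies
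\begin{equation}\label{eq:matrix}
\mathsf V[\hat\Pi]\le\Bigl(2-\frac c{d_*}\Bigr)(\sfM-\sfK).
\end{equation}
In particular, $\cMI\le(2-c/d)\,\cSLD$ for every constant weight $\sfW>0$.
\end{theorem}
\begin{proof}
We first prove $\cMI\le(2-c/d_*)\cSLD$. Replacing $\theta$ by $\sqrt\sfW\theta$, assume $\sfW=I$ and apply Lemma~\ref{lem:dual}. Diagonalize $\SB$ on $\C^\cI$, with eigenvalues $\lambda_i\ge0$. In this basis, put $w_{ij}:=\sum_l|\bra iX_l\ket j|^2$. Terms with $\lambda_i=\lambda_j=0$ are omitted below. By \eqref{eq:dual1},
\[
\cSLD=\sum_{i,j}w_{ij}\Bigl(\frac{\lambda_i+\lambda_j}2-\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}\Bigr)=\sum_{i,j}w_{ij}\frac{(\lambda_i-\lambda_j)^2}{2(\lambda_i+\lambda_j)} .
\]
Put $\delta:=2\cSLD-\cMI$ and $T_\tau:=\SB e^{-\tau\SB}$ for $\tau>0$. The range of $T_\tau$ is $\cK$, so Lemma~\ref{lem:key} applies to it by \eqref{eq:dual2}. Direct integration, with $\int_0^\infty T_\tau^2d\tau=\SB/2$, gives
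\begin{equation}\label{eq:ident}
\int_0^\infty\cE(T_\tau)\,d\tau=\cSLD,\qquad\int_0^\infty q(T_\tau)\,d\tau=\frac\delta2 .
\end{equation}
Also $q(\sqrt{\SB})\ge0$, that is, $\cMI\le\cE(\sqrt{\SB})$. The right side is the risk of the pretty good measurement, and this step is the one used in Ref.~\cite{abr}. It yields
\begin{equation}\label{eq:pgm}
\delta\ge2\cSLD-\cE(\sqrt{\SB})=\sum_{i,j}w_{ij}\bigl(\sqrt{\lambda_i}-\sqrt{\lambda_j}\bigr)^2\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}.
\end{equation}

There is an absolute constant $C_0$ such that, for $s\ge t\ge0$ and $s>0$,
\[
\frac{(s-t)^2}{2(s+t)}\le C_0\left[\frac14\int_0^\infty\tau^2\bigl(se^{-\tau s}-te^{-\tau t}\bigr)^4d\tau+(\sqrt s-\sqrt t)^2\frac{2\sqrt{st}}{s+t}\right].
\]
To see this, set $s=1$ by homogeneity. If $t\ge1/2$, the second term suffices. If $t\le1/2$, the first term suffices, because $e^{-\tau}-te^{-\tau t}>1/10$ for $\tau\le1/2$. Summing against $w_{ij}$ and using \eqref{eq:pgm}, we obtain
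\[
\cSLD\le C_0\left[\int_0^\infty\tau^2\|Q(T_\tau)\|_2^2\,d\tau+\delta\right].
\]
We have $\tau\|T_\tau\|_\infty\le1$. Grouping the numbers $\tau\lambda_i$ into dyadic intervals gives $\tau^2\|T_\tau\|_2^2\le C_1d_*$, where $C_1:=\sum_{k\in\mathbb Z}4^ke^{-2^k}$. Lemma~\ref{lem:key} and \eqref{eq:ident} therefore give
\[
\cSLD\le C_0\bigl[\epsilon\,\cSLD+C_\epsilon C_1d_*\delta+\delta\bigr].
\]
Taking $\epsilon=1/(2C_0)$ proves $\delta\ge c\,\cSLD/d_*$.

It remains to find one decision for all weights. With the posterior mean as estimator, $\mathsf V[\hat\Pi]=\sfM-\sum_y\mathsf J(\Pi_y)$, where
\[
\mathsf J(E)_{jk}:=\frac{\Tr\{D_jE\}\Tr\{D_kE\}}{\Tr\{\SB E\}}.
\]
On the support of $\SB$, the map $\mathsf J$ is homogeneous and continuous. The pairs $(E,\mathsf J(E))$ with $E\ge0$ and $\Tr E=\dim\cK$ form a compact set. The slice of its convex hull at $E=I$ consists of the values $\sum_y\mathsf J(\Pi_y)$. Hence these error matrices form a compact convex set $\mathcal V$.

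If \eqref{eq:matrix} failed throughout $\mathcal V$, its right side could be strictly separated from the closed convex set $\mathcal V+\{\mathsf P:\mathsf P\ge0\}$. The separating matrix $\sfW$ is positive semidefinite, and by compactness it can be perturbed to be positive definite. This contradicts the scalar inequality.
\end{proof}

\subsection{The Qubit Case}
For qubits, Theorem~\ref{thm:bgm} leads to the exact factor.

\begin{corollary}\label{cor:qubit}
Every qubit model satisfies $\cMI\le\frac32\cSLD$.
\end{corollary}
\begin{proof}
We may assume $\SB>0$, since otherwise the state is almost surely constant. After discarding deterministic directions and making an affine change of parameters, we may also assume $\bar\theta=0$, $\sfM=I$ and $\sfK=\operatorname{diag}(k_j)$. Work in the eigenbasis of $\SB$. Apply Bessel's inequality in $L^2(\pi)$ to the orthonormal family $1,\theta_1,\dots,\theta_n$. Since $|(S_\theta)_{il}|^2\le(S_\theta)_{ii}(S_\theta)_{ll}$,
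\[
1+\sum_jk_j\le\sum_{i,l}\frac{2\,\overline{|(S_\theta)_{il}|^2}}{\lambda_i+\lambda_l}
\le\sum_{i,l}\overline{(S_\theta)_{ii}(S_\theta)_{ll}}\;\frac{\lambda_i^{-1}+\lambda_l^{-1}}2=2 .
\]
Put $t:=\|\sqrt\sfK\sfW\sqrt\sfK\|_\infty$, so that $t\ge\sfW_{jj}k_j$. By Theorem~\ref{thm:bgm},
\[
\cMI-\tfrac32\cSLD=\sum_j\sfW_{jj}\frac{3k_j-1}2-t\le t\Bigl(\sum_{j:\,k_j>1/3}\frac{3-1/k_j}2-1\Bigr).
\]
The last sum has at most two terms. A single term is at most $1$. Two terms also sum to at most $1$, because $k_1+k_2\le1$ implies $1/k_1+1/k_2\ge4$.
\end{proof}

\section{Examples}
We give two models that no GM-type bound can tell apart. In both, $\sfW=I_2$ and $\theta=(\cos\varphi,\sin\varphi)$ with $\varphi$ uniform. Thus $\bar\theta=0$ and $\sfM=I_2/2$. We identify an estimate with a complex number $w$.

\subsection{Model One}
For $d\ge2$, take the standard phase model \cite{holevobook},
\[
S_\theta=\ket{\psi_\varphi}\bra{\psi_\varphi},\qquad\ket{\psi_\varphi}=\frac1{\sqrt d}\sum_{k=1}^de^{ik\varphi}\ket k .
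\]
Then $\SB=I/d$ and $L_1+iL_2=J:=\sum_{k<d}\ket k\bra{k+1}$. With $r:=1-1/d$, this gives $\sfK=rI_2/2$ and $\cSLD=1/d$. The risk of a decision is
\[
1+\frac1d\sum_y\Tr\bigl\{\Pi_y\bigl(|w_y|^2-\bar w_yJ-w_yJ^\dagger\bigr)\bigr\}.
\]
For $\xi\in\C^d$ and $w\in\C$, expanding the squares gives
\[
\sum_{k=1}^{d-1}\frac{(d-k)\,|w\xi_k-r\xi_{k+1}|^2+k\,|\bar w\xi_{k+1}-r\xi_k|^2}{d-1}
=\bra\xi\bigl(|w|^2-\bar wJ-wJ^\dagger+Y_0\bigr)\ket\xi ,
\]
where $Y_0$ is a fixed diagonal matrix with $\Tr Y_0=r^2d$. Every decision therefore has risk at least $1-r^2$. The left side vanishes for $\xi=\psi_\varphi$ and $w=re^{i\varphi}$. Hence measuring the basis $\{\psi_{2\pi j/d}\}_j$ attains this value, and
\begin{equation}\label{eq:one}
\cMI=1-r^2=\Bigl(2-\frac1d\Bigr)\frac1d .
\end{equation}
For comparison, $\cGM=1-(d-1)^2/(2d)$. This equals $\cMI$ at $d=2$, equals $\cSLD$ at $d=3$, and is negative for $d\ge4$.

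\subsection{Model Two}
Let $d\ge3$. Divide the circle into $d$ equal arcs, centered at $2\pi j/d$. For $\varphi$ in the $j$th arc, put
\[
S_\theta=\eta\ket j\bra j+(1-\eta)\frac Id,\qquad\eta:=\frac{\sqrt r}{s},\qquad s:=\frac d\pi\sin\frac\pi d .
\]
These are states because $\eta\le1$. Indeed, $s^2=27/(4\pi^2)>2/3$ for $d=3$, and $s^2\ge1-\pi^2/(3d^2)\ge r$ for $d\ge4$.

Here $\SB=I/d$ and $L_1+iL_2=\sqrt r\sum_je^{2\pi ij/d}\ket j\bra j$. Since $d\ge3$, we again get $\sfK=rI_2/2$. Measuring the basis $\{\ket j\}$ and reporting the eigenvalues of $L_1$ and $L_2$ attains the B-SLD-type bound. Thus
\begin{equation}\label{eq:two}
\cMI=\cSLD=\frac1d .
\end{equation}

\begin{theorem}[Optimal approximation ratio]\label{thm:ratio}
We have $\gamma_2=1$ and $\kappa_2=3/2$. For every $d\ge3$,
\[
2-\frac1d\le\gamma_d\le\kappa_d\le2-\frac cd ,
\]
where $c$ is the constant of Theorem~\ref{thm:main}.
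\end{theorem}
\begin{proof}
The qubit values follow from Theorem~\ref{thm:bgm}, Corollary~\ref{cor:qubit} and \eqref{eq:one}. For $d\ge3$, the two models share $\pi$, $\SB$, $\sfK$ and $\sfW$. By \eqref{eq:two}, every GM-type bound is at most $1/d$ on these data. Then \eqref{eq:one} gives $\gamma_d\ge2-1/d$. The upper bound is Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The lower bound persists for priors with a density. Multiply $\theta$ by an independent positive random variable with a density, mean $1$ and variance $\sigma^2$, and let the states depend only on $\varphi$. Both optimal risks increase by exactly $\sigma^2$, which can be arbitrarily small.
\end{remark}

\section{Discussion and Outlook}
The exactness of the B-GM bound is special to qubits. For $d\ge3$, every bound in the same data misses the optimal risk by a factor of at least $2-1/d$ on some two-parameter model. Conversely, the B-SLD-type bound already achieves $2-c/d$ for any number of parameters. The lower estimate does not apply to the B-NH bound, which uses the operators $D_j$ themselves. Theorem~\ref{thm:main} does limit it: no valid lower bound can exceed $\cSLD$ by more than the factor $2-c/d_*$.

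Two questions remain open. First, we have determined the orders of $2-\gamma_d$ and $2-\kappa_d$, but not their exact values for $d\ge3$, and the argument by contradiction gives no numerical value for $c$. Second, the decision in Theorem~\ref{thm:main} is obtained by duality and separation. It would be useful to have an explicit measurement with the same guarantee.

\end{document}
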